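# When a Path Is the Worst-Case Network for Small-Seed Outbreaks of the Discrete-Time NIMFA Epidemic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasse and Van Mieghem bounded the viral state of the discrete-time NIMFA model from above by two linear systems. We determine how far these bounds can be lowered for small initial states. Consider strongly connected networks with $N\ge2$ nodes, growth factor $\rho>1$ and total rate at most $\eta\le1$ per node, and let $\mu=(\rho-1)/\eta$. As the initial state vanishes, how large can the state of a node be while its first linear bound is at most $a$? We show that a directed path gives the exact supremum for every $a$ if and only if $\mu\le\rho/(\rho+1)$. For $\eta=1$, this says that $\rho$ is at most the golden ratio. On both sides of this threshold, the supremum for fixed $a$ lies $\Theta\big((\mu/(\rho+1))^N\big)$ below its limit for large $N$. We also find the best homogeneous combination of the two linear bounds for small initial states. It improves on their minimum by a factor of up to $1-1/e$.

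## 1 Introduction

Early in an outbreak, the growth rate can be measured, but the contact network is mostly unknown. Extrapolating the exponential growth overestimates the epidemic, because healthy individuals become scarce. We study how much of this slowdown is certain to occur on every network.

Let $v_i(t)$ be the infected fraction of group $i=1,\dots,N$. With curing rates $\delta_i$ and infection rates $\beta_{ij}$, the continuous-time NIMFA model [2] is
$$\frac{dv_i(t)}{dt}=-\delta_iv_i(t)+(1-v_i(t))\sum_{j=1}^N\beta_{ij}v_j(t).\tag{1}$$
An Euler step of length $T$, with $q_i=\delta_iT$ and $w_{ij}=\beta_{ij}T$, gives the model of this work.

**Definition 1 (Discrete-Time NIMFA Model).** The viral state obeys $v[k+1]=f(v[k])$ for $k\ge1$, where
$$f_i(v)=(1-q_i)v_i+(1-v_i)\sum_{j=1}^Nw_{ij}v_j.\tag{2}$$

Let $R$ and $F$ be the Jacobians of $f$ at zero and at the non-zero steady state $v_\infty$. Under the assumptions of Section 4 and for $0\le v[1]\le v_\infty$, Prasse and Van Mieghem [1, Propositions 2 and 3] proved that both
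$$v^{(1)}_{\rm ub}[k]=R^{k-1}v[1]\qquad\text{and}\qquad v^{(2)}_{\rm ub}[k]=v_\infty+F^{k-1}(v[1]-v_\infty)\tag{3}$$
are upper bounds on $v[k]$. They took the minimum of the two as a description of the worst case. This raises three questions.

**Q1.** *What is the best bound on $v_i[k]$ in terms of $v^{(1)}_{{\rm ub},i}[k]$, and which network forces it?* Fix $N\ge2$, the spectral radius $\rho>1$ of $R$, and a bound $\eta\le1$ on the total rates $q_i+\sum_jw_{ij}$. For vanishing initial states, we show that the best bound is an explicit function $\psi_N$, generated by a directed path, if and only if
$$\mu:=\frac{\rho-1}{\eta}\le\frac{\rho}{\rho+1}.\tag{4}$$

**Q2.** *How does the worst case depend on the number of groups?* Whether or not (4) holds, the best bound converges pointwise as $N\to\infty$, with a gap of exact order $(\mu/(\rho+1))^N$.

**Q3.** *Is the minimum the best way to combine two linear bounds $a$ and $b$?* For small initial states, it is not. Among continuous homogeneous functions of $a$ and $b$, the best choice is $b(1-e^{-a/b})$.

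Section 2 discusses earlier results, and Sections 3 and 4 fix the notation and the assumptions. Section 5 describes the outbreak on a path. We answer Q1 and Q2 in Section 6, and Q3 in Section 7.

## 2 Related Work

Paré *et al.* [3] determined the equilibria of (2). Liu *et al.* [4] extended the convergence result of [1] to all non-zero initial states.

The closest earlier bound is due to Lee, Tenneti and Eun [5, Theorem 5.1]. For the continuous-time model without curing, they proved $v_i\le1-e^{-\hat y_i}$, where $\hat y$ solves a linear system. The idea of passing a linear bound through $1-e^{-a}$ is therefore not ours. We show that this function is not optimal for any finite $N$ when the rates are bounded, and under (4) we find the optimal one.

Keliger [6] showed that, on a fixed undirected network, all small initial states of (1) produce almost the same curve up to a time shift. Near the epidemic threshold, the solution is approximately logistic [7]. Persoons and Van Mieghem [8] present a sharp envelope for the decay of subcritical epidemics on undirected networks. Fibich and Levin [9] bound the stochastic Bass model over all networks with given influence rates. We know of no earlier solution of the extremal problem with prescribed size and growth factor.

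Two classical tools from branching processes [11] enter our proofs: the martingale limit in Lemma 1 and the Harris–Sevastyanov transformation in Theorem 4. Barbour and Reinert [10] used the martingale limit of a backward branching process to describe epidemic curves.

## 3 Nomenclature

Inequalities and exponentials of vectors are taken componentwise. For $y,z\in[0,1]$, we write
$$y\oplus z=y+(1-y)z=1-(1-y)(1-z),$$
which is non-decreasing in both arguments. Table 1 lists the other symbols.

*Table 1: Nomenclature*

| Symbol | Meaning |
|---|---|
| $f^n$ | $n$-th iterate of the map (2) |
| $F$ | $I-\mathrm{diag}(q+Wv_\infty)+\mathrm{diag}(u-v_\infty)W$ |
| $q$, $W$ | Curing rate vector and infection rate matrix |
| $R$ | $I-\mathrm{diag}(q)+W$ |
| $\rho$, $x$ | Spectral radius and positive eigenvector of $R$, so $Rx=\rho x$ |
| $\lambda$, $\mu$ | $\lambda=\rho-1$ and $\mu=\lambda/\eta$ |
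| $\kappa$, $\theta$ | $\kappa=1/\mu-1$ and $\theta=\mu/(\rho+1)$ |
| $T_{\max}$ | $1/\max_i(\delta_i+\sum_j\beta_{ij})$ |
| $u$ | All-one vector |

## 4 Assumptions

**Assumption 1.** For all nodes $i,j$, we have $q_i>0$ and $w_{ij}\ge0$.

**Assumption 2.** For a given $\eta\in(0,1]$, every node satisfies $q_i+\sum_jw_{ij}\le\eta$. Equivalently, $T\le\eta T_{\max}$.

The sampling condition of [1] is the case $\eta=1$. Under Assumptions 1 and 2, the map $f$ sends $[0,1]^N$ into itself and has non-negative partial derivatives there. Hence it preserves order. It also satisfies $f(v)\le Rv$.

**Assumption 3.** The matrix $W$ is irreducible.

**Assumption 4.** The growth factor satisfies $\rho>1$.

We call a network $(q,W)$ *admissible* if Assumptions 1–4 hold. It then has a steady state $v_\infty>0$ by [3]. Evaluating
$$(Wx)_i=(\lambda+q_i)x_i\tag{5}$$
at the largest component of $x$ gives $\lambda<\eta$. Throughout, we therefore take $1<\rho<1+\eta$, so that $0<\mu<1$.

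## 5 The Viral State on a Path

We first describe an outbreak that starts from an infinitesimal seed. Lemma 1 allows zero curing rates and reducible matrices.

**Lemma 1.** *Let $q\ge0$ and $W\ge0$ satisfy Assumption 2, and let $Rx=\rho x$ with $x>0$ and $\rho>1$. Then, for $s\ge0$, the limit*
$$\phi(s)=\lim_{n\to\infty}f^n\big(u-e^{-s\rho^{-n}x}\big)\tag{6}$$
*exists and satisfies $\phi(\rho s)=f(\phi(s))$. Moreover, $\phi_i(s)=1-\mathrm E[e^{-sM_i}]$ for a random variable $M_i\ge0$ with mean $x_i$ and finite variance. For fixed $x$, $\rho$ and $s$, the vector $\phi(s)$ is continuous in $(q,W)$.*

*Proof.* Appendix A. ∎

**Definition 2 (Path Functions).** The *path* has $q=0$, $w_{11}=\lambda$, $w_{n+1,n}=\eta$ for $1\le n<N$, and no other links. Its eigenvector is $x_n=\mu^{1-n}$. The $n$-th *path function* is $\psi_n(a)=\phi_n(a/x_n)$.

Thus, group 1 sustains the growth, and every other group is infected by its predecessor at the largest permitted rate. The path is not admissible itself, but it is a limit of admissible networks with the same $N$, $\rho$ and $\eta$.

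The function $\psi_n$ does not depend on $N\ge n$. By Lemma 1,
$$\psi_1(\rho a)=\psi_1(a)\oplus\lambda\psi_1(a),\qquad\psi_{n+1}(\rho a)=\psi_{n+1}(a)\oplus\eta\psi_n(\mu a).\tag{7}$$
So $\psi_1$ is the Poincaré function of a logistic map, and the other path functions follow from
$$1-\psi_{n+1}(a)=\prod_{l=1}^\infty\Big(1-\eta\,\psi_n(\mu\rho^{-l}a)\Big).\tag{8}$$

**Lemma 2.** *The path functions have the following properties.*

1. *Each $\psi_n$ is increasing, concave and twice continuously differentiable on $[0,\infty)$. As $a\to0$, we have $\psi_n(a)=a-b_na^2+o(a^2)$, where*
$$b_1=\frac1\rho,\qquad b_{n+1}=\frac{1+\mu b_n}{\rho+1}.\tag{9}$$
2. *We have $\frac a{1+a}\le\psi_1(a)\le\frac a{1+a/\rho}$ and $\psi_1(a)\le\psi_2(a)\le\dots\le1-e^{-a}$.*
3. *Let $\psi_\infty=\lim_n\psi_n$. For every $a>0$, there is a constant $C>0$ such that*
$$C\theta^n\le\psi_\infty(a)-\psi_n(a)\le a^2\theta^{n-1}\qquad\text{for all }n\ge1.$$
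*If $\eta=1$, then $\psi_\infty(a)=1-e^{-a}$.*

*Proof.* Appendix B. ∎

A node might do better than on the path by spending part of its infection rate on itself. This depends on whether its own curve rises above the tangent to the curve of its predecessor. The gap between the two is
$$\Delta_n(a)=\psi_n(a)+\kappa a\,\psi_n'(a)-\psi_{n+1}(a/\mu).\tag{10}$$

**Lemma 3 (Tangent Inequality).**

1. *If (4) holds, then $\Delta_n\ge0$ on $[0,\infty)$ for every $n\ge1$.*
2. *For any $\mu\in(0,1)$ and any finite $A$, there is an integer $m\ge0$ such that $\Delta_n\ge0$ on $[0,A]$ for every $n>m$.*

*Proof.* Appendix C. ∎

## 6 The Worst-Case Network with $N$ Nodes

The *rank* $n_i\in\{1,\dots,N\}$ of node $i$ is the number of distinct values among $x_1,\dots,x_N$ that are at most $x_i$. Theorem 1 compares a node of rank $n$ with the $n$-th node of the path. It does not need a small initial state.

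**Theorem 1 (Rank Bound).** *Suppose that Assumptions 1–4 hold and that $v[1]\in[0,1)^N$. Let*
$$c=\max_j\frac{v_j[1]}{(1-v_j[1])\,x_j}.$$
*Then $v_i[k]\le\psi_\infty(c\rho^{k-1}x_i)$ for every node $i$ and every time $k\ge1$. If (4) holds, then*
$$v_i[k]\le\psi_{n_i}\big(c\rho^{k-1}x_i\big).$$

*Proof.* Appendix D. ∎

The argument $c\rho^{k-1}x$ is the solution of the first linear system of [1], started at $cx\ge v[1]$. To state optimality, we return to the tight initialisation in (3) and allow seeds in every direction.

**Definition 3 (Best Bound).** For an admissible network, let $V(a,\epsilon)$ be the supremum of $v_i[k]$ over all initial states $0\le v[1]\le\epsilon u$, nodes $i$ and times $k$ with $v^{(1)}_{{\rm ub},i}[k]\le a$. Define
$$\Psi_N(a)=\sup_{(q,W)}\ \lim_{\epsilon\downarrow0}V(a,\epsilon),$$
where $(q,W)$ ranges over the admissible networks with $N$ nodes and the given $\rho$ and $\eta$.

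In this notation, the first bound of [1] reads $\Psi_N(a)\le a$. A restriction on the seed is needed to improve on it, since $v[1]=v^{(1)}_{\rm ub}[1]$.

**Theorem 2 (Optimality of the Path).** *Let $N\ge2$, $0<\eta\le1$ and $1<\rho<1+\eta$.*

1. *If $\mu\le\rho/(\rho+1)$, then $\Psi_N(a)=\psi_N(a)$ for every $a>0$.*
2. *If $\mu>\rho/(\rho+1)$, then $\Psi_N(a)>\psi_N(a)$ for all sufficiently small $a>0$.*

*Proof.* Appendix E. ∎

For $\eta=1$, condition (4) is $\rho^2\le\rho+1$, that is, $\rho\le(1+\sqrt5)/2$. For any $\eta$, it holds when $\mu\le1/2$.

For example, take homogeneous rates $\beta,\delta$ on a graph with spectral radius $\lambda_1$ and maximum degree $d_{\max}$, and let $\eta=T/T_{\max}$. Then $\mu=(\beta\lambda_1-\delta)/(\delta+\beta d_{\max})$. Hence (4) holds whenever $\beta\lambda_1/\delta\le3$ or $d_{\max}\ge2\lambda_1$.

When (4) fails, a bounded number of extra nodes lets the path catch up at any given $a$.

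**Theorem 3 (Dependence on the Number of Nodes).** *Let $0<\eta\le1$, $1<\rho<1+\eta$ and $a>0$. There are constants $m$ and $C>0$, independent of $N$, such that*
$$\psi_N(a)\le\Psi_N(a)\le\psi_{N+m}(a)\qquad\text{and}\qquad C\theta^N\le\psi_\infty(a)-\Psi_N(a)\le a^2\theta^{N-1}.$$
*In particular, $\sup_N\Psi_N(a)=\psi_\infty(a)$. This supremum over all $N$ is unchanged if $W$ is required to be symmetric.*

*Proof.* Appendix E. ∎

The rank bound survives the limit $T\to0$. Define
$$\chi_1(a)=\frac a{1+a},\qquad\chi_{n+1}(a)=1-\exp\Big(-\frac1\mu\int_0^{\mu a}\chi_n(s)\frac{ds}s\Big).$$

**Corollary 1 (Continuous Time).** *In (1), let $\delta_i>0$ and let $B=(\beta_{ij})\ge0$ be irreducible. Let $(B-\mathrm{diag}(\delta))x=\alpha x$ with $x>0$, and suppose that $\mu=\alpha T_{\max}\in(0,1/2]$. If $v(0)\in[0,1)^N$ and $c$ is computed from $v(0)$ as in Theorem 1, then*
$$v_i(t)\le\chi_{n_i}(ce^{\alpha t}x_i)\qquad\text{for all }t\ge0.$$

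*Proof.* Appendix F. ∎

For instance, $\chi_2(a)=1-(1+\mu a)^{-1/\mu}$. At $\mu=1/2$ and $a=1$, the linear bound is $1$, and $1-e^{-a}\approx0.632$. Corollary 1 gives $0.5$, $0.556$ and $0.571$ for ranks one, two and three, to three decimals.

## 7 Combining the Two Linear Bounds

Define $\Gamma(a,b)=b(1-e^{-a/b})$ for $a\ge0$ and $b>0$, and let $\Gamma(a,0)=0$. This function is concave and homogeneous of degree one. It satisfies
$$(1-1/e)\min\{a,b\}\le\Gamma(a,b)\le\min\{a,b\},$$
with equality on the left when $a=b$.

**Theorem 4 (Combined Bound).**

1. *Suppose that Assumptions 1–4 hold and that $0\le v[1]\le\gamma v_\infty$ with $\gamma\le1$. Then, for every node $i$ and every time $k\ge1$,*
$$v_i[k]\le\Gamma\Big(v^{(1)}_{{\rm ub},i}[k],\,v^{(2)}_{{\rm ub},i}[k]\Big)+\frac\gamma e\,v_{\infty,i}.\tag{11}$$
2. *Let $\eta=1$, $1<\rho<2$ and $a>0$. There is a sequence of admissible networks, initial states, nodes and times along which*
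$$\gamma\to0,\qquad v^{(1)}_{{\rm ub},i}[k]\to a,\qquad v^{(2)}_{{\rm ub},i}[k]\to1,\qquad v_i[k]\to\Gamma(a,1).$$

*Proof.* Appendix G. ∎

By the second statement, any continuous function that is homogeneous of degree one and can replace $\Gamma$ in (11) is at least $\Gamma$. The additive term cannot be lowered either, because (11) is an equality at $k=1$ when $v[1]=\gamma v_\infty$.

## 8 Conclusions

We determined how far the linear upper bounds of [1] can be improved for outbreaks from small seeds.

First, for a given size, growth factor and rate bound, the directed path is the exact worst case at every stage of the outbreak precisely when (4) holds. Second, each additional group closes the remaining gap geometrically, with ratio $\mu/(\rho+1)<1/2$. A few groups therefore come close to the worst case of arbitrarily large networks. Third, the best homogeneous combination of the two linear bounds improves on their minimum by a factor of up to $1-1/e$.

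When (4) fails, Theorem 3 places $\Psi_N$ between two path functions, but its exact value remains open.

## Appendix A: Proof of Lemma 1

Consider a branching process whose particle types are the nodes. In each step, independently, a particle of type $i$

- dies with probability $q_i$,
- survives and has one child of type $j$ with probability $w_{ij}$,
- survives without a child otherwise.

The mean matrix is $R$. With $h=u-v$, equation (2) becomes
$$1-f_i(v)=q_i+\Big(1-q_i-\sum_jw_{ij}\Big)h_i+\sum_jw_{ij}h_ih_j,$$
which is the offspring generating function. Let $Z_n$ be the multiset of types after $n$ steps, starting from one particle of type $i$. Then $1-f_i^n(v)=\mathrm E\prod_{j\in Z_n}(1-v_j)$. In particular,
$$f_i^n\big(u-e^{-s\rho^{-n}x}\big)=1-\mathrm E\big[e^{-sM_{i,n}}\big],\qquad M_{i,n}=\rho^{-n}\sum_{j\in Z_n}x_j.$$

Since $Rx=\rho x$, the sequence $M_{i,n}$ is a martingale with mean $x_i$. Each particle is replaced by at most two, and $\mathrm E|Z_n|\le\rho^nx_i/x_{\min}$. Hence
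$$\mathrm E\big[(M_{i,n+1}-M_{i,n})^2\big]\le4x_{\max}^2\rho^{-2n}\,\mathrm E|Z_n|\le\frac{4x_{\max}^3}{x_{\min}}\rho^{-n}.$$
So $M_{i,n}$ converges in $L^2$ to some $M_i$, at a rate that depends only on $x$ and $\rho$. Thus (6) is a uniform limit of polynomials in $(q,W)$, which gives continuity. Replacing $(s,n)$ by $(\rho s,n+1)$ in (6) gives $\phi(\rho s)=f(\phi(s))$.

## Appendix B: Proof of Lemma 2

### B.1 Statement 1

By Lemma 1, $\psi_n(a)=1-\mathrm E[e^{-aM}]$ for some $M\ge0$ with mean one and finite variance. This gives monotonicity, concavity, smoothness and the form of the expansion. Comparing the coefficients of $a^2$ in (7) gives
$$(\rho^2-\rho)b_1=\lambda,\qquad(\rho^2-1)b_{n+1}=\lambda+\eta\mu^2b_n.$$
Since $\eta\mu=\lambda$, this is (9).

### B.2 Statement 2

Jensen's inequality gives $\psi_n(a)\le1-e^{-a}$. Let $d(a)=1/\psi_1(a)-1/a$. By (7),
$$d(\rho a)=\frac1\rho\,d(a)+\frac\lambda\rho\cdot\frac1{\rho-\lambda\psi_1(a)}.$$
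This is a convex combination of $d(a)$ and a number in $[1/\rho,1]$. Since $d(0+)=1/\rho$, we obtain $1/\rho\le d\le1$. These are the two bounds on $\psi_1$.

Define $\psi_0(a)=\mu\psi_1(a/\mu)$. Then the second equation in (7), and hence (8), also hold for $n=0$. Concavity gives $\psi_0\le\psi_1$. By (8) and induction, $\psi_n\le\psi_{n+1}$ for all $n\ge0$.

### B.3 Statement 3

The limit $\psi_\infty$ is concave and satisfies
$$\psi_\infty(\rho a)=\psi_\infty(a)\oplus\eta\psi_\infty(\mu a).\tag{12}$$
For $D_n=\psi_\infty-\psi_n\ge0$, subtracting (7) from (12) gives
$$D_{n+1}(\rho a)=\big(1-\eta\psi_\infty(\mu a)\big)D_{n+1}(a)+\eta\big(1-\psi_{n+1}(a)\big)D_n(\mu a).\tag{13}$$
Iterating towards $a=0$ yields
$$D_{n+1}(a)=\eta\sum_{l\ge1}\omega_l\,D_n(\mu\rho^{-l}a),\qquad\omega_l=\big(1-\psi_{n+1}(\rho^{-l}a)\big)\prod_{r=1}^{l-1}\big(1-\eta\psi_\infty(\mu\rho^{-r}a)\big).$$
Since $\psi_{n+1}(s)\le\psi_\infty(s)\le s$ and $\sum_{r\ge1}\eta\mu\rho^{-r}=1$, we have $(1-2a)_+\le\omega_l\le1$. Also, $\eta\sum_{l\ge1}\mu^2\rho^{-2l}=\theta$.

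*Upper estimate.* We have $D_1(a)\le a-a/(1+a)\le a^2$. Induction gives $D_n(a)\le\theta^{n-1}a^2$. This argument uses only (12) and $\psi_n(s)\le\psi_\infty(s)\le s$. If $\eta=1$, then $1-e^{-a}$ has both properties, so it equals the limit.

*Lower estimate.* We have $D_1\ge\psi_2-\psi_1\ge0$, and $b_2<b_1$ by (9). Hence there are $\sigma>0$ and $K\ge2/(1-\mu)$ with $D_1(a)\ge\sigma a^2(1-Ka)_+$ for all $a\ge0$. The choice of $K$ ensures that
$$(1-2a)_+(1-K\mu a)_+\ge(1-Ka)_+.$$
Induction gives $D_n(a)\ge\sigma\theta^{n-1}a^2(1-Ka)_+$, which proves the estimate for $a<1/K$.

For $n\ge2$, equation (13) gives $D_n(\rho a)\ge e^{-\mu a}D_n(a)$. Finitely many such steps extend the estimate to any fixed $a$. The case $n=1$ follows from $D_1\ge D_2$.

## Appendix C: Proof of Lemma 3

We define $\Delta_0$ by (10), with $\psi_0$ from Appendix B.2. Fix $n\ge1$ and abbreviate
$$\psi=\psi_n(a),\qquad P=a\psi_n'(a),\qquad s=\eta\psi_{n-1}(\mu a),\qquad Q=\eta\mu a\,\psi_{n-1}'(\mu a).$$
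Equation (7) and its derivative give
$$\psi_n(\rho a)=\psi+(1-\psi)s,\qquad\rho a\,\psi_n'(\rho a)=(1-s)P+(1-\psi)Q,$$
$$\psi_{n+1}(\rho a/\mu)=(1-\eta\psi)\,\psi_{n+1}(a/\mu)+\eta\psi.$$
Since $\eta\Delta_{n-1}(\mu a)=s+\kappa Q-\eta\psi$, we obtain
$$\Delta_n(\rho a)=(1-\eta\psi)\Delta_n(a)+S_n(a),\qquad S_n(a)=\eta(1-\psi)\Delta_{n-1}(\mu a)+\kappa P(\eta\psi-s).\tag{14}$$

The factor $1-\eta\psi$ lies in $[0,1]$, and $\Delta_n(0+)=0$. Hence $S_n\ge0$ on $[0,A]$ implies $\Delta_n\ge0$ on $[0,\rho A]$. The last term of $S_n$ is non-negative, because $\psi_n(a)\ge\psi_{n-1}(\mu a)$. Therefore,
$$\Delta_{n-1}\ge0\text{ on }[0,A]\quad\Longrightarrow\quad\Delta_n\ge0\text{ on }[0,\rho A/\mu].\tag{15}$$

### C.1 Statement 1

By (14) and (15), it suffices to prove $S_1\ge0$. For $n=1$, we have $s=\eta\mu\psi$ and $\Delta_0(\mu a)=(1-\mu)(P-\psi)$. Thus,
$$S_1(a)=\eta(1-\mu)\big[P(1-\psi+\kappa\psi)-\psi(1-\psi)\big].$$
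Condition (4) is equivalent to $\kappa\ge1/\rho$. So it is enough to show that
$$J(a):=\frac{P\,(\rho-\lambda\psi)}{\rho\,\psi(1-\psi)}\ge1\qquad\text{for }a>0.$$

Put $y=\lambda\psi\in(0,\lambda)$. When $a$ is replaced by $\rho a$, the quantities $\psi$, $1-\psi$ and $P$ are multiplied by $\rho-y$, $1-y$ and $\rho-2y$, respectively. Hence
$$\frac{J(\rho a)}{J(a)}=\frac{(\rho-2y)(\rho-\rho y+y^2)}{(\rho-y)^2(1-y)}=1+\frac{y^2(\lambda-y)}{(\rho-y)^2(1-y)}\ge1.$$
Since $J(0+)=1$, we conclude that $J(a)\ge\lim_{l\to\infty}J(\rho^{-l}a)=1$.

### C.2 Statement 2

By Lemma 2,
$$\Delta_n(a)=\mu^{-2}\big(b_{n+1}-\mu(2-\mu)b_n\big)a^2+o(a^2).$$
The numbers $b_n$ converge to $1/(\rho+1-\mu)>0$, and $\mu(2-\mu)<1$. So the coefficient of $a^2$ is positive for some $n_0$, and $\Delta_{n_0}\ge0$ on some interval $[0,A_0]$ with $A_0>0$. By (15), $\Delta_n\ge0$ on $[0,(\rho/\mu)^{n-n_0}A_0]$ for all $n\ge n_0$. These intervals eventually contain $[0,A]$.

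## Appendix D: Proof of Theorem 1

We first bound the network by a system that depends only on the eigenvector $x$. We then bound that system by the path.

### D.1 Reduction to the Eigenvector

Let $y_1<\dots<y_L$ be the distinct components of $x$, and let $y_0=0$. Define continuous functions $G_k:[0,y_L]\to[0,1]$, linear between consecutive points $y_j$, by
$$G_1(y_j)=\frac{cy_j}{1+cy_j},\qquad G_{k+1}(y_j)=G_k(y_j)\oplus\eta G_k(\mu y_j).\tag{16}$$
Note that $G_k(0)=0$.

**Lemma 4.** *For every $k\ge1$:*

1. *$G_k$ is non-decreasing and concave;*
2. *$G_k\le G_{k+1}\le\rho G_k$;*
3. *$v_i[k]\le G_k(x_i)$ for every node $i$.*

*Proof.* We prove each statement by induction on $k$.

Statement 1 is clear for $k=1$. If it holds for $k$, then $1-G_k(y)$ and $1-\eta G_k(\mu y)$ are non-negative, non-increasing and convex. So is their product, and so is its linear interpolant $1-G_{k+1}$.

For statement 2, it suffices to check the points $y_j$. The left inequality is immediate from (16). For $k=1$, the bound $G_1(\mu y_j)\le c\mu y_j$ gives
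$$G_2(y_j)-G_1(y_j)\le\frac{\eta\mu cy_j}{1+cy_j}=\lambda G_1(y_j).$$
If statement 2 holds for $k$, then
$$G_{k+2}(y_j)\le\rho G_k(y_j)+\big(1-G_k(y_j)\big)\eta\rho G_k(\mu y_j)=\rho G_{k+1}(y_j).$$

Statement 3 holds for $k=1$ by the choice of $c$. Suppose that it holds for $k$. Fix a node $i$ and let $p_j=\mu w_{ij}/(\lambda+q_i)$. Assumption 2 gives $\sum_jp_j\le1$, and (5) gives $\sum_jp_jx_j=\mu x_i$. Place the remaining mass at zero. Jensen's inequality then gives $\sum_jp_jG_k(x_j)\le G_k(\mu x_i)$, that is,
$$\sum_jw_{ij}G_k(x_j)\le\Big(1+\frac{q_i}\lambda\Big)\eta G_k(\mu x_i).$$
Since $f$ preserves order,
$$\begin{aligned}v_i[k+1]&\le(1-q_i)G_k(x_i)+\Big(1+\frac{q_i}\lambda\Big)\big(G_{k+1}(x_i)-G_k(x_i)\big)\\&=G_{k+1}(x_i)+\frac{q_i}\lambda\big(G_{k+1}(x_i)-\rho G_k(x_i)\big).\end{aligned}$$
By statement 2, this is at most $G_{k+1}(x_i)$. ∎

### D.2 Comparison with the Path

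Let $c_k=c\rho^{k-1}$. We claim that $G_k(y)\le\psi_\infty(c_ky)$ on $[0,y_L]$. By the concavity of $\psi_\infty$, it suffices to check the points $y_j$. There, the case $k=1$ follows from Lemma 2, and the induction step follows from (12) and (16). Together with Lemma 4, this proves the first bound of Theorem 1.

**Lemma 5.** *Let $m\ge0$ and $0<A\le\infty$. Suppose that $\Delta_n(a)\ge0$ whenever $n>m$ and $a\le A$. Then*
$$v_i[k]\le\psi_{n_i+m}(c_kx_i)\qquad\text{whenever }c_kx_i\le A.$$

*Proof.* By Lemma 4, it suffices to show that $G_k(y_j)\le\psi_{j+m}(c_ky_j)$ whenever $j\ge1$ and $c_ky_j\le A$. For $k=1$, this follows from Lemma 2.

For $j=1$, linearity on $[0,y_1]$ gives $G_{k+1}(y_1)=G_k(y_1)\oplus\lambda G_k(y_1)$. By (7), we get $G_k(y_1)\le\psi_1(c_ky_1)\le\psi_{1+m}(c_ky_1)$ for all $k$.

Now suppose that the claim holds at time $k$. Let $j\ge2$ with $c_{k+1}y_j\le A$, and put $n=j-1+m$. Let $\ell$ be the tangent to the concave function $y\mapsto\psi_n(c_ky)$ at $y=\mu y_j$. For $0\le r<j$, the induction hypothesis and Lemma 2 give
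$$G_k(y_r)\le\psi_n(c_ky_r)\le\ell(y_r).$$
At the point $y_j$, definition (10) gives
$$G_k(y_j)\le\psi_{n+1}(c_ky_j)=\ell(y_j)-\Delta_n(\mu c_ky_j)\le\ell(y_j).$$
Since $G_k$ is piecewise linear, $G_k\le\ell$ on all of $[0,y_j]$. In particular, $G_k(\mu y_j)\le\psi_n(\mu c_ky_j)$. By (16) and (7),
$$G_{k+1}(y_j)\le\psi_{n+1}(c_ky_j)\oplus\eta\psi_n(\mu c_ky_j)=\psi_{n+1}(c_{k+1}y_j).\qquad∎$$

Under (4), Lemma 3 allows $m=0$ and $A=\infty$. This proves the second bound of Theorem 1.

## Appendix E: Proof of Theorems 2 and 3

### E.1 Upper Bound on $\Psi_N$

Fix $a>0$ and take $m$ from Lemma 3 for $A=2a$. Under (4), take $m=0$.

Consider an admissible network. Its matrix $R$ is irreducible, and $R_{ii}\ge\sum_jw_{ij}>0$, so $R$ is primitive. By the Perron–Frobenius theorem [12], $\rho^{-k}R^k\to xz^T$ for some vector $z>0$.

Let $\xi\in(0,1)$ be so small that $\zeta=(1+\xi)/(1-\xi)^2\le2$. Choose $K$ such that
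$$(1-\xi)xz^T\le\rho^{-k}R^k\le(1+\xi)xz^T\qquad\text{for all }k\ge K.$$
If $\epsilon$ is small enough and $v[1]\le\epsilon u$, then $v[k]\le\xi u$ for $k\le K+1$. Moreover, $v[K+1]\le(1+\xi)\rho^K(z^Tv[1])\,x$.

Restart the process at time $K+1$. The constant $c$ of Theorem 1 is then at most $\frac{1+\xi}{1-\xi}\rho^Kz^Tv[1]$. Hence
$$c\rho^{k-K-1}x_i\le\zeta\,v^{(1)}_{{\rm ub},i}[k]\qquad\text{for }k\ge K+1.$$
Lemma 5 gives $V(a,\epsilon)\le\max\{\xi,\psi_{N+m}(\zeta a)\}$. Letting $\epsilon\to0$ and then $\xi\to0$ yields
$$\Psi_N(a)\le\psi_{N+m}(a).\tag{17}$$

### E.2 Lower Bound on $\Psi_N$

On an admissible network, take $v[1]=u-e^{-s\rho^{-n}x}$ with $s=a/x_N$. Then $v^{(1)}_{{\rm ub},N}[n+1]\le a$. As $n\to\infty$, we have $v[1]\to0$ and $v[n+1]\to\phi(s)$. Thus,
$$\Psi_N(a)\ge\phi_N(a/x_N).\tag{18}$$

We extend (18) to *chains*. A chain has $q=0$ and a non-negative lower bidiagonal matrix $W$ with positive subdiagonal, row sums at most $\eta$, and $Wx=\lambda x$ for some $x>0$. Let $W_-$ be the strictly lower part of $W$. For $\xi\in(0,1)$ and an integer $K\ge1/\xi$, put $H=I+(1-\xi)W_-^T$ and
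$$\tilde W=(1-\xi)W+\xi\lambda I+\frac HK,\qquad\tilde q_i=\frac{(Hx)_i}{Kx_i}.\tag{19}$$
Then $\tilde q>0$, the matrix $\tilde W$ is irreducible, and $\tilde Rx=\rho x$. The total rate of each node is at most $\eta-\xi(\eta-\lambda)+O(1/K)$. So (19) is admissible, with growth factor $\rho$, once $K$ is large enough.

As $\xi\to0$, these networks converge to the chain, while $x$ and $\rho$ stay fixed. By the continuity in Lemma 1, inequality (18) holds for every chain. For the path, it gives $\Psi_N\ge\psi_N$.

Together with (17) and Lemma 2, this proves statement 1 of Theorem 2 and the inequalities of Theorem 3.

### E.3 A Network That Beats the Path

Suppose that $\mu>\rho/(\rho+1)$. For $0\le p<\mu$, change the second row of the path to
$$w_{21}=\eta(1-p),\qquad w_{22}=\eta p.$$
This is a chain with $x_1/x_2=(\mu-p)/(1-p)$ and $x_n/x_{n+1}=\mu$ for $n\ge2$.

Write $\phi_n(a/x_n)=a-b_n(p)a^2+o(a^2)$. Comparing coefficients in $\phi(\rho s)=f(\phi(s))$ shows that $b_1(p)=b_1$, that the recursion (9) still holds for $n\ge2$, and that
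$$\big(\mu(\rho+1)-p\big)\,b_2(p)=\mu+b_1\frac{(\mu-p)^2}{1-p}.$$
Differentiating at $p=0$ gives
$$\mu(\rho+1)\,b_2'(0)=b_2-\mu(2-\mu)b_1=\frac{(1-\mu)\big(\rho-\mu(\rho+1)\big)}{\rho(\rho+1)}<0.$$
For a small $p>0$, we therefore have $b_2(p)<b_2$. By (9), $b_N(p)<b_N$ for every $N\ge2$. So $\phi_N(a/x_N)>\psi_N(a)$ for all sufficiently small $a>0$, and (18) proves statement 2 of Theorem 2.

### E.4 Symmetric Networks

Apply (19) to the path, so that $\tilde w_{n+1,n}=K\tilde w_{n,n+1}$. Replace node $n$ by $K^{N-n}$ copies, each with curing rate $\tilde q_n$. Give the link from any copy of $r$ to any copy of $n$ the weight $\tilde w_{nr}/K^{N-r}$.

The new matrix is symmetric and irreducible. The total rates and $\rho$ are unchanged, and each copy of $n$ has the eigenvector component $x_n$ and the same function $\phi_n$ as node $n$. Applying the argument for (18), and letting $\xi\to0$ and then $N\to\infty$, shows that symmetric networks approach $\psi_\infty(a)$. This completes the proof of Theorem 3.

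## Appendix F: Proof of Corollary 1

Fix $t>0$ and apply Euler's method with $T=t/k$ for large $k$. Take $\eta=T/T_{\max}$. Then $\rho=1+\alpha T$, while $\mu$, $x$ and $c$ do not depend on $T$. Since $\mu\le1/2$ and $\rho^k\le e^{\alpha t}$, Theorem 1 gives
$$v_i[k+1]\le\psi_{n_i}(ce^{\alpha t}x_i).$$
The left side tends to $v_i(t)$ as $k\to\infty$. It remains to show that $\psi_n\to\chi_n$.

For $n=1$, this follows from the two bounds on $\psi_1$ in Lemma 2. Suppose that it holds for $n$. The convergence is locally uniform, because $\psi_n$ is 1-Lipschitz. By (8),
$$-\log(1-\psi_{n+1}(a))=(1+O(\eta))\sum_{l\ge1}\eta\,\psi_n(\mu\rho^{-l}a).$$
This is a Riemann sum in the variable $\log s$, with mesh $\log\rho\sim\eta\mu$. Its tail is controlled by $\psi_n(s)\le s$. Hence it converges to $\mu^{-1}\int_0^{\mu a}\chi_n(s)\,ds/s$.

## Appendix G: Proof of Theorem 4

### G.1 Statement 1

Let $z_i[k]=v_i[k]/v_{\infty,i}$ and $\Lambda=\mathrm{diag}(v_\infty)$. Consider the branching process in which a particle of type $i$ is replaced by

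- one particle of type $i$, with probability $1-q_i-(Wv_\infty)_i$,
- one particle of type $j$, with probability $(1-v_{\infty,i})w_{ij}v_{\infty,j}/v_{\infty,i}$,
- two particles of types $i$ and $j$, with probability $w_{ij}v_{\infty,j}$.

These numbers are non-negative by Assumption 2. They sum to one, because $(1-v_{\infty,i})(Wv_\infty)_i=q_iv_{\infty,i}$.

For $v=\Lambda z$, the expectation of $1-\prod_j(1-z_j)$, with the product taken over the offspring, equals
$$(1-q_i)z_i+\Big(\frac{1-v_{\infty,i}}{v_{\infty,i}}+1-z_i\Big)(Wv)_i=\frac{f_i(v)}{v_{\infty,i}}.$$
Let $Z$ be the multiset of types after $k-1$ steps, starting from one particle of type $i$. Then
$$z_i[k]=\mathrm E\Big[1-\prod_{j\in Z}(1-z_j[1])\Big].$$

The mean matrix of this process is $\Lambda^{-1}R\Lambda$. The probabilities of having a single offspring form the matrix $\Lambda^{-1}F\Lambda$. Since the population never decreases,
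$$\Pr[Z=\{j\}]=(\Lambda^{-1}F^{k-1}\Lambda)_{ij}.$$
Let $X=\sum_{j\in Z}z_j[1]$. Let $Y=X$ if $|Z|=1$, and $Y=1$ otherwise. Then
$$\mathrm E[X]=\frac{v^{(1)}_{{\rm ub},i}[k]}{v_{\infty,i}},\qquad\mathrm E[Y]=\frac{v^{(2)}_{{\rm ub},i}[k]}{v_{\infty,i}}.$$

We claim that every outcome satisfies
$$1-\prod_{j\in Z}(1-z_j[1])\le\Gamma(X,Y)+\frac\gamma e.\tag{20}$$
If $|Z|=1$, then the left side is $X=\Gamma(X,X)+X/e$, and $X\le\gamma$. If $|Z|\ge2$, then the inequality $1-z\ge e^{-z}(1-z^2)$ on $[0,1]$ gives
$$\prod_{j\in Z}(1-z_j[1])\ge e^{-X}(1-\gamma X)\ge e^{-X}-\frac\gamma e.$$
This proves (20). Take expectations, apply Jensen's inequality to the concave function $\Gamma$, and multiply by $v_{\infty,i}$ to obtain (11).

### G.2 Statement 2

Apply (19) to the path, and use the seeds of Appendix E.2 with $i=N$ and $k=n+1$. The non-negative matrix $\Lambda^{-1}F\Lambda$ has row sums $1-(Wv_\infty)_i<1$, so $F^n\to0$. Hence, as $n\to\infty$,
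$$\gamma\to0,\qquad v^{(1)}_{{\rm ub},N}[k]\to a,\qquad v^{(2)}_{{\rm ub},N}[k]\to v_{\infty,N},\qquad v_N[k]\to\phi_N(a/x_N).$$

Since $f$ preserves order, $v_\infty\ge\phi(s)$ for every $s$. As $\xi\to0$, we have $\phi_N(s)\to\psi_N(sx_N)$, which is arbitrarily close to one for large $s$. So $v_{\infty,N}\to1$. Finally, $\psi_N(a)\to1-e^{-a}=\Gamma(a,1)$ as $N\to\infty$, by Lemma 2. A diagonal sequence has all the required limits.

## References

[1] B. Prasse and P. Van Mieghem, "The viral state dynamics of the discrete-time NIMFA epidemic model," arXiv:1903.08027, 2019.

[2] P. Van Mieghem, J. Omic and R. Kooij, "Virus spread in networks," *IEEE/ACM Transactions on Networking*, vol. 17, no. 1, pp. 1–14, 2009.

[3] P. E. Paré, J. Liu, C. L. Beck, B. E. Kirwan and T. Başar, "Analysis, identification, and validation of discrete-time epidemic processes," arXiv:1710.11149, 2017.

[4] F. Liu, S. Cui, X. Li and M. Buss, "On the stability of the endemic equilibrium of a discrete-time networked epidemic model," arXiv:2001.07451, 2020.

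[5] C.-H. Lee, S. Tenneti and D. Y. Eun, "Transient dynamics of epidemic spreading and its mitigation on large networks," arXiv:1903.00167, 2019.

[6] D. Keliger, "Universality of SIS epidemics starting from small initial conditions," arXiv:2204.02092, 2022.

[7] B. Prasse and P. Van Mieghem, "Time-dependent solution of the NIMFA equations around the epidemic threshold," *Journal of Mathematical Biology*, vol. 81, 2020.

[8] R. Persoons and P. Van Mieghem, "The NIMFA conjecture - a proof for humans," arXiv:2612.34343, 2026.

[9] G. Fibich and T. Levin, "Universal bounds for spreading on networks," arXiv:2312.05450, 2023.

[10] A. D. Barbour and G. Reinert, "Approximating the epidemic curve," *Electronic Journal of Probability*, vol. 18, no. 54, pp. 1–30, 2013.

[11] K. B. Athreya and P. E. Ney, *Branching Processes*. Springer, 1972.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge University Press, 1990.
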